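# Learning without Recall: A Case for Remembering One's Private Belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a rational agent in a network must remember in order to learn as fast as an observer of all signals. Agents with a common prior receive independent streams of i.i.d. signals about a finite state, with sub-Gaussian log-likelihood ratios. They report their exact Bayesian posteriors to their neighbors. We prove that they may forget every past report, provided that each keeps her *private belief*, the posterior based on her own signals. On every strongly connected network, every agent then rejects each false state at the sum of all agents' Kullback–Leibler divergences. Her expected log-odds trail the observer's by $O(\sqrt t)$, and this order cannot be improved. The agents need not know the realized network, and the reported log-odds may carry bounded errors. On a known network with exact reports, a long finite window of one's own signals and beliefs brings the expected rate arbitrarily close to the optimum. If, on such a network, there are two states and Gaussian signals, the rational update with private recall is log-linear.

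## 1. Introduction & Background

Agents who exchange beliefs hope to profit from observations that they have not made themselves. Let $D_j$ be the Kullback–Leibler divergence by which one signal of agent $j$ separates the truth from a given false state. An observer of all $n$ signal streams rejects that state at the exponential rate $D=D_1+\dots+D_n$, and no Bayesian agent can do better (Rahimian and Jadbabaie, 2015b). An agent in a network, however, hears beliefs that mix new evidence with evidence she has already counted. Separating the two seems to require a record of past exchanges and a map of the network. Rahimian and Jadbabaie (2015a) asked how far these demands can be reduced while learning is preserved. They proposed the *Learning without Recall* model, in which a one-step Bayesian update is repeated with suitably chosen priors.

Their averaging rules are log-linear and learn at a weighted average of the $D_j$. Molavi et al. (2018) give axioms for log-linear updates. Mitra et al. (2021) let each agent also store her private belief, and their min-rule guarantees the rate $\max_jD_j$. A designer can reach $D$ by making agents overweight their signals, but then the agents no longer report their posteriors.

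For agents who do report posteriors, forgetting can be very costly. Dasaratha and He (2026) study identical Gaussian signals and generations of $n$ agents. When each generation sees the beliefs of the preceding one, society accumulates $2-1/n$ signals per period out of $n$. Seeing any fixed number of past generations yields at most four. They restore efficiency in the fully connected case by letting each agent also see a predecessor's signal, which is the positive result closest to ours. Mossel et al. (2016) obtain efficient aggregation on general networks, with a single round of Gaussian signals and perfect recall.

The main contribution of this paper is that **the private belief is enough memory to attain the full rate $D$** (Theorem 1). The result covers independent signals with sub-Gaussian log-likelihood ratios, including all finite signal structures with positive likelihoods. It holds on every strongly connected network, even if the agents have only a common prior over networks. It also allows bounded errors in the reported log-odds, so it does not rely on histories being encoded in the digits of a belief. For known networks and exact reports, we further show that finite recall is nearly optimal (Theorem 2). In that setting, with two states and Gaussian signals, the update is log-linear and the $\sqrt t$ loss of Theorem 1 actually occurs (Theorem 3).

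The proof uses a familiar principle: agents who learn little from one another nearly agree (Aaronson, 2005), and near agreement can imply accuracy (Kong and Schoenebeck, 2023; Frongillo et al., 2023; Kearns et al., 2025). Those results bound additive losses, which do not determine exponential rates. We instead follow exponentially unlikely events from agent to agent, by an argument in the spirit of Le Cam's contiguity. It shows that sincere agents do as well as a unanimous vote on whether each private record looks typical. That test is known from distributed detection (Han, 1987; Shalaby and Papamarcou, 1992).

## 2. The Learning with Private Recall Model

**Notation.** The agents are $[n]=\{1,\dots,n\}$, with $n\ge2$. A *node* $(i,t)$ is agent $i$ at time $t$. At time $t\ge1$, agent $i$ hears from a set $\mathcal N_t(i)$ of neighbors. A *link* is a pair $e=((j,t-1),(i,t))$, and it is *present* on the event $\mathcal L_e=\{j\in\mathcal N_t(i)\}$. A *chain* $\gamma$ is a sequence of consecutive links, possibly of length zero, and $\mathcal L_\gamma$ is the event that all of them are present. We write $\mathbb E[X;B]$ for $\mathbb E[X1_B]$.

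**Signals and Environment.** The state is drawn from a finite set $\Theta$ according to a common full-support prior $\nu$. Given the state $\theta$, the signals $s_{i,t}$, $t\ge1$, are independent over agents and time, with laws $\ell_i(\cdot|\theta)$. The laws of each agent's signal under different states are mutually absolutely continuous.

Fix the truth $\theta$ and a false state $\check\theta$. We write $\mathbb P,\mathbb E$ for probability and expectation given $\theta$, and $\check{\mathbb P},\check{\mathbb E}$ given $\check\theta$. Set
$$\lambda_{i,t}=\log\frac{\ell_i(s_{i,t}|\theta)}{\ell_i(s_{i,t}|\check\theta)},\qquad S_{i,t}=\sum_{\tau=1}^t\lambda_{i,\tau},\qquad \Lambda_t=\sum_{i}S_{i,t},$$
so that $D_i=\mathbb E\lambda_{i,t}\geq 0$ and $D=\sum_iD_i$. We assume the following.

**(S)** For some $v>0$, $\ \mathbb E e^{\beta(\lambda_{i,t}-D_i)}\le e^{v\beta^2/2}$ for all $i$, all real $\beta$ and all pairs of states.

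This holds for finite signal spaces and for Gaussian signals whose mean depends on the state. Taking $\beta=-1$ gives $D_i\le v/2$.

Let $\zeta$ be a random element independent of the state and the signals, and let $\mathcal G_t$ be generated by $\zeta$ and all signals up to time $t$. The neighborhoods and any reporting errors at time $t$ are $\mathcal G_t$-measurable. The mechanism that generates them is commonly known, but their realizations need not be. The network satisfies one of two conditions.

**(C)** Either the network is constant in time and surely strongly connected, or every agent is always her own neighbor and the union of the networks over any $T_0$ consecutive periods is surely strongly connected.

In the first case, divide the agents into the cyclic classes of the realized graph (Seneta, 2006, Section 1.3). In the second, put them in a single class. Index the classes cyclically. There is then a constant $d$, depending only on $n$ and $T_0$, with the following properties.

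- **(C1)** Every node at a positive time has a present incoming link, and present links lead from class $r$ to class $r+1$.
- **(C2)** For $l\ge d$, a present chain leads from every member of class $r$ at time $t$ to every member of class $r+l$ at time $t+l$.
- **(C3)** For all $i,j,t$, a present chain leads from $(j,\tau)$ to $(i,t+d)$ for some $\tau\in[t,t+d]$.

In the first case these are standard facts about irreducible matrices, and there are finitely many graphs on $[n]$. In the second, $d=nT_0$ works.

**Beliefs.** The information of agent $i$ at time $t$ is a $\sigma$-field $\mathcal F_{i,t}\subseteq\mathcal G_t$, which need not increase with $t$. Her *belief* $\mu_{i,t}$ is the posterior distribution of the state given $\mathcal F_{i,t}$. Her *private belief* $\pi_{i,t}$ is the posterior given $s_{i,1},\dots,s_{i,t}$. It follows from $\pi_{i,t-1}$ and $s_{i,t}$ by Bayes rule, and it determines $S_{i,t}$. We measure beliefs by
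$$\phi_{i,t}=\log\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(\check\theta)}-\log\frac{\nu(\theta)}{\nu(\check\theta)},$$
so $\phi_{i,0}=0$, and learning means $\phi_{i,t}\to+\infty$. Our assumption on memory involves a constant $b\ge0$.

**(M)** The private belief $\pi_{i,t}$ is $\mathcal F_{i,t}$-measurable. For every link $e=(a,c)$ we have $\mathcal L_e\in\mathcal F_c$, and for each pair of states there is an $\mathcal F_c$-measurable *report* $\hat\phi_e$ with $|\hat\phi_e-\phi_a|\le b$ on $\mathcal L_e$.

The leading case is *minimal recall*: $\mathcal F_{i,t}$ is generated by $\pi_{i,t-1}$, $s_{i,t}$, $\mathcal N_t(i)$ and the current reports. This defines the beliefs recursively in $t$. With two states, such an agent stores a single number, together with her last report if she is her own neighbor. Assumption (M) allows any additional memory.

## 3. Asymptotic Analysis of Learning & Its Rate

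For each node $a$, $e^{\phi_a}$ is the likelihood ratio of $\mathbb P$ to $\check{\mathbb P}$ on $\mathcal F_a$. That is,
$$\mathbb EX=\check{\mathbb E}[e^{\phi_a}X]\quad\text{for every }\mathcal F_a\text{-measurable }X\ge0.\tag{1}$$
The likelihood ratio on $\mathcal G_t$ is $e^{\Lambda_t}$, so $\mathbb Ee^{\phi_{i,t}-\Lambda_t}=\check{\mathbb E}e^{\phi_{i,t}}=1$. Jensen's inequality and the Borel–Cantelli lemma give the centralized upper bounds
$$\mathbb E\phi_{i,t}\le tD,\qquad \phi_{i,t}\le\Lambda_t+2\log t\ \text{ eventually, almost surely.}\tag{2}$$

For the lower bounds, fix $\varepsilon\in[0,1]$ and define, for every node $a$ and every event $B$,
$$Y_a=e^{-\varepsilon\phi_a},\qquad h_a(B)=\check{\mathbb E}[e^{(1-\varepsilon)\phi_a};B].$$
The measure $h_a$ weighs the ways in which the agent's confidence could have arisen if $\check\theta$ were true. By (1) and Hölder's inequality,
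$$h_a(B)=\mathbb E[Y_a;B]\ \text{ if }B\in\mathcal F_a,\qquad h_a(B)\le\check{\mathbb P}(B)^\varepsilon\ \text{ for every }B.\tag{3}$$

These measures can be compared across a link $e=(a,c)$, even on events that the listener cannot observe. For $k>0$, let $J=\mathcal L_e\cap\{\phi_c-\hat\phi_e>k+b\}$. On $\mathcal L_e\setminus J$ we have $\phi_c\le\phi_a+k+2b$. On $J$ we have $\phi_c-\phi_a>k$, and $h_c(J)=\mathbb E[Y_c;J]$ because $J\in\mathcal F_c$. Hence, for every event $B$,
$$h_c(B\cap\mathcal L_e)\le e^{k+2b}h_a(B)+\mathbb E[Y_c;\ \mathcal L_e,\ \phi_c-\phi_a>k].\tag{4}$$

So an explanation that is negligible for the speaker stays negligible for the listener, unless the listener's belief jumps upward. Each agent who knows her own record can dismiss the explanations in which that record is unfavorable to $\theta$. If beliefs are not already improving quickly, (4) passes these dismissals to everyone. The only explanation left is that all $n$ records mislead at once, which has probability about $e^{-tD}$. We now make this precise.

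### 3.1 Agents who Recall Their Private Beliefs

Assume (S), (C) and (M), and let $0<\varepsilon\le1$. The constants $C_1,C_2,\dots$ depend only on $n,d,b,D$. In particular, they do not depend on $t$ or $\varepsilon$. We track the least confident member of each class through
$$\Psi_t=\sum_{\text{classes }\mathcal C}\ \max_{i\in\mathcal C}Y_{i,t},\qquad H_t=\mathbb E\Psi_t,\qquad Z_t=e^{\varepsilon tD}H_t .$$
By (3), $\mathbb EY_{i,t}\le H_t\le\sum_j\mathbb EY_{j,t}\le n$. Our aim is to bound $Z_t$.

**Step 1: Little is lost across a link.** For a link $e=(a,c)$ ending at time $t$, put
$$u_e=(Y_c-Y_a)^+1_{\mathcal L_e},\qquad w_e=(Y_a-Y_c)^+1_{\mathcal L_e}.$$
Apply $(z^\varepsilon-1)^+\le\varepsilon z$ with $z=e^{\phi_a-\phi_c}$, and then (1) at $c$ and at $a$:
$$\begin{aligned}\mathbb Eu_e&\le\varepsilon e^{b}\,\mathbb E[e^{(1-\varepsilon)\hat\phi_e-\phi_c};\mathcal L_e]=\varepsilon e^b\,\check{\mathbb E}[e^{(1-\varepsilon)\hat\phi_e};\mathcal L_e]\\&\le\varepsilon e^{2b}\,\check{\mathbb E}e^{(1-\varepsilon)\phi_a}=\varepsilon e^{2b}\,\mathbb EY_a\le\varepsilon e^{2b}H_{t-1}.\end{aligned}$$
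By (C1), $\Psi_t\le\Psi_{t-1}+\sum_eu_e$, where the sum is over the $n^2$ links ending at time $t$. With $\kappa=n^2e^{2b}$ we obtain
$$H_t\le(1+\kappa\varepsilon)H_{t-1},\qquad Z_t\le C_1Z_{t-1},\quad C_1=(1+\kappa)e^D.\tag{5}$$
Let $U_t$ be the sum of $u_e$ over all links within $[t,t+2d]$. The same bounds give $\mathbb EU_t\le C_2\varepsilon H_t$.

**Step 2: Slow progress forces small jumps.** Call a time $t$ *slow* if $Z_{t+2d}>Z_t$. At a slow time,
$$H_{t+2d}>e^{-2dD\varepsilon}H_t\ge(1-2dD\varepsilon)H_t.\tag{6}$$

Let $e$ be a link within $[t,t+d]$. From a maximizer of $Y_{\cdot,t+2d}$ in each class, trace a present chain back to time $t$. By (C1) these chains are disjoint and start in distinct classes. If $e$ is present, (C2) lets us route one of them through $e$. Adding up the changes of $Y$ along the chains gives
$$\Psi_{t+2d}\le\Psi_t+U_t-w_e .$$
If $t$ is slow, it follows from (6) that $\mathbb Ew_e\le C_3\varepsilon H_t$, where $C_3=C_2+2dD$.

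On $\mathcal L_e\cap\{\phi_c-\phi_a>k\}$ we have $w_e\ge(e^{\varepsilon k}-1)Y_c\ge\varepsilon kY_c$. The factor $\varepsilon$ cancels, and (4) becomes
$$h_c(B\cap\mathcal L_e)\le e^{k+2b}h_a(B)+C_3H_t/k.$$
Given $\delta>0$, take $k=2C_3/\delta$ and $g(\delta)=\frac12\delta e^{-k-2b}<\delta$. Then $h_a(B)\le g(\delta)H_t$ implies $h_c(B\cap\mathcal L_e)\le\delta H_t$.

Let $\eta$ be the $d$-fold iterate of $g$ at $\delta$. For every slow $t$, every chain $\gamma$ from $a$ to $c$ within $[t,t+d]$, and every event $B$, we conclude that
$$h_a(B)\le\eta H_t\quad\Longrightarrow\quad h_c(B\cap\mathcal L_\gamma)\le\delta H_t.\tag{7}$$
At most $N=(d+1)n^d$ such chains end at a given node. We fix $\delta$, and hence $\eta<1$, by
$$n(1+\kappa)^dN\delta=\tfrac12e^{-2dD}.\tag{8}$$

**Step 3: Each agent checks her own record.** Fix a horizon $T\geq1$ and, showing the dependence on $\varepsilon$, let
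$$A(\varepsilon)=\max_{0\le t\le T}Z_t(\varepsilon)\ \ge Z_0\ge1 .$$
For $\varepsilon\le1/2$, define
$$x=\sqrt{2vT\log\big(A(2\varepsilon)/\eta^2\big)},\qquad B_{j,\tau}=\{S_{j,\tau}<\tau D_j-x\}.$$
By (M), $B_{j,\tau}\in\mathcal F_{j,\tau}$. This is the only use of the private belief. By (S), $\mathbb P(B_{j,\tau})\le e^{-x^2/(2vT)}=\eta^2/A(2\varepsilon)$ for $\tau\le T$. Therefore (3) and the Cauchy–Schwarz inequality give
$$h_{j,\tau}(B_{j,\tau})\le\mathbb P(B_{j,\tau})^{1/2}\big(\mathbb Ee^{-2\varepsilon\phi_{j,\tau}}\big)^{1/2}\le\eta e^{-\varepsilon\tau D}.\tag{9}$$

Suppose that $t\le T-2d$ is slow and that $Z_t\ge1$. Then the right side of (9) is at most $\eta H_t$ for $\tau\in[t,t+d]$, so (7) applies to every $B_{j,\tau}$ in this range.

Fix $c=(i,t+d)$. Let $F$ be the union of the events $B_{j,\tau}\cap\mathcal L_\gamma$ over all chains $\gamma$ within $[t,t+d]$ that end at $c$, where $(j,\tau)$ is the start of $\gamma$. By (7), $h_c(F)\le N\delta H_t$.

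Outside $F$, property (C3) supplies for every $j$ a time $\tau_j\in[t,t+d]$ with $S_{j,\tau_j}\ge tD_j-x$. For each deterministic choice of these times, independence gives $\check{\mathbb E}\exp(\sum_jS_{j,\tau_j})=1$. Markov's inequality and a union bound yield
$$\check{\mathbb P}(F^{\mathsf c})\le(d+1)^ne^{-tD+nx}.\tag{10}$$
By both parts of (3),
$$\mathbb EY_c=h_c(F)+h_c(F^{\mathsf c})\le N\delta H_t+(d+1)^ne^{-\varepsilon(tD-nx)}.$$
Sum over $i$ and use (5), (6) and (8):
$$e^{-2dD}H_t<H_{t+2d}\le\tfrac12e^{-2dD}H_t+n(1+\kappa)^d(d+1)^ne^{-\varepsilon(tD-nx)}.$$
Thus, for a constant $C_4\ge n$,
$$Z_t\le C_4e^{\varepsilon nx}\quad\text{at every slow time }t\le T-2d.\tag{11}$$
The case $Z_t<1$, excluded above, satisfies (11) trivially.

**Step 4: Closing the recursion.** We have $Z_0\le n$. Over a block of $2d$ periods, $Z$ can increase only if it starts below the level in (11), and by (5) it then grows by a factor of at most $C_1^{2d}$. Allowing the same factor again for times inside a block, we get
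$$A(\varepsilon)\le C_1^{4d}C_4e^{\varepsilon nx}.$$
Write $\alpha=\log A$. The inequality $\sqrt{yz}\le2y+z/8$, with $y=2n^2v\varepsilon^2T$ and $z=\alpha(2\varepsilon)+2\log(1/\eta)$, gives
$$\alpha(\varepsilon)\le C_5+4n^2v\varepsilon^2T+\tfrac18\alpha(2\varepsilon),\qquad0<\varepsilon\le\tfrac12.\tag{12}$$

We claim that $\alpha(\varepsilon)\le C_6+8n^2v\varepsilon^2T$ on $(0,1]$, where $C_6=\max(\log n,2C_5)$. For $\varepsilon>1/2$, the bounds $H_t\le n$ and $D\le nv/2$ give
$$\alpha(\varepsilon)\le\log n+\varepsilon TD\le\log n+nv\varepsilon^2T.$$
By (12), the claim at $2\varepsilon$ implies the claim at $\varepsilon$. It therefore holds throughout $(0,1]$. Since $T$ was arbitrary, we have proved the first assertion of our main result.

**Theorem 1.** *Assume (S), (C) and (M). There is a constant $C=C(n,d,b,D)$ such that for every agent $i$, every $t\geq 1$ and every $0<\varepsilon\le1$,*
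$$\mathbb E\,e^{-\varepsilon(\phi_{i,t}-tD)}\le C\,e^{8n^2v\varepsilon^2t}.\tag{13}$$
*Consequently,*
$$tD-(\log C+8n^2v)\sqrt t\ \le\ \mathbb E\phi_{i,t}\ \le\ tD,$$
*and $\phi_{i,t}=tD+O(\sqrt{t\log t})$ almost surely. If every false state can be distinguished from the truth by some agent, then all agents learn the truth, and almost surely*
$$\lim_{t\to\infty}-\frac1t\log\big(1-\mu_{i,t}(\theta)\big)=\min_{\check\theta\ne\theta}\ \sum_{j=1}^nD_{KL}\big(\ell_j(\cdot|\theta)\,\|\,\ell_j(\cdot|\check\theta)\big).$$

*Proof of the consequences.* The bounds on the mean follow from (2) and from Jensen's inequality in (13) with $\varepsilon=t^{-1/2}$. For $0<y\le16n^2vt$, Markov's inequality with $\varepsilon=y/(16n^2vt)$ gives
$$\mathbb P(\phi_{i,t}\le tD-y)\le Ce^{-y^2/(32n^2vt)}.\tag{14}$$
With $y=8n\sqrt{vt\log t}$ these probabilities are summable, which proves the almost sure lower bound. The upper bound follows from (2) and the law of the iterated logarithm for $\Lambda_t$. The last statement follows because $\Theta$ is finite. ∎

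The rate also has a meaning for decisions. Accepting $\theta$ when $\phi_{i,t}>tD-t^{2/3}$ errs with vanishing probability under $\theta$, by (14), and with probability at most $e^{-tD+t^{2/3}}$ under $\check\theta$, by (1). So each agent attains the centralized Stein exponent.

If the prior on networks is uniform over all strongly connected graphs on $[n]$, the minimal-recall update uses nothing about the realized graph beyond the agent's own neighborhood. This single rule attains the centralized rate on every one of those graphs.

### 3.2 Agents with a Finite Window of Recall

A private belief is small, but it summarizes the whole past. We next consider agents who keep nothing older than $L$ periods. Let the network be fixed, known and strongly connected, with diameter $\Delta$. Replace (M) by the following.

**(M$_L$)** At time $t$, agent $i$ knows her last $L$ signals, her own belief at time $t-L$ (if $t>L$), and her neighbors' exact beliefs at time $t-1$.

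Take $\varepsilon=0$, so that $h_a$ is a probability measure that agrees with $\mathbb P$ on $\mathcal F_a$. Put $I_a=\mathbb E\phi_a\ge0$ and $m_t=\min_iI_{i,t}$. Whenever $\phi_a$ is $\mathcal F_c$-measurable, (1) gives $\mathbb Ee^{\phi_a-\phi_c}=1$. Hence
$$I_c\ge I_a,\qquad\mathbb E(\phi_c-\phi_a)^-\le1,\qquad\mathbb P(\phi_c-\phi_a>k)\le\frac{I_c-I_a+1}{k}.\tag{15}$$
In particular, $m_t$ is nondecreasing.

Fix $0<\rho<D$ and a small $\delta>0$. Suppose that $t>L>\Delta$ and $m_t\le m_{t-\Delta}+\Delta D$, and let $c=(i,t)$ attain $m_t$. For each $j$, a present chain leads to $c$ from a node $(j,\tau_j)$ with $\tau_j\ge t-\Delta$. Across each of its links, $I$ increases by at most $\Delta D$. By (4) and (15), a bound $z$ on the measure of an event becomes $e^kz+(\Delta D+1)/k$ after one link, for any $k>0$.

Consider the events
$$B_j=\Big\{\sum_{\tau=t-L+1}^{t-\Delta}\lambda_{j,\tau}<L(D_j-\delta)\Big\}\in\mathcal F_{j,\tau_j}.$$
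By the law of large numbers, $h_{j,\tau_j}(B_j)=\mathbb P(B_j)\to0$ as $L\to\infty$, uniformly in $t$. Let $G$ be the event that no $B_j$ occurs. Iterating as in (7), we get $h_c(G^{\mathsf c})\le\delta$ for all $L$ beyond a threshold independent of $t$.

The event $G$ is independent of $\mathcal G_{t-L}$ under $\check{\mathbb P}$, and $\check{\mathbb P}(G)\le e^{-L(D-n\delta)}$. Let $y=L(D-(n+1)\delta)>0$. The event $\{\phi_c-\phi_{i,t-L}\le y\}$ belongs to $\mathcal F_c$, so
$$\mathbb P(\phi_c-\phi_{i,t-L}\le y)=h_c(\phi_c-\phi_{i,t-L}\le y)\le\delta+e^y\,\check{\mathbb E}[e^{\phi_{i,t-L}};G]\le\delta+e^{-L\delta}.$$
With (15), this gives
$$m_t-m_{t-L}\ge I_c-I_{i,t-L}\ge(1-\delta-e^{-L\delta})y-1\ge L(D-\rho),$$
provided that $\delta$ is small and then $L$ is large.

At every $t>L$, therefore, either $m_t>m_{t-\Delta}+\Delta D$ or $m_t\ge m_{t-L}+L(D-\rho)$. Induction on $t$ gives the following.

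**Theorem 2.** *Assume (S), and let the network be fixed, known and strongly connected. For every $0<\rho<D$ there is $L_0$ such that, under (M$_L$) with $L\ge L_0$,*
$$\mathbb E\phi_{i,t}\ge(D-\rho)(t-L)\quad\text{for all }i\text{ and }t.$$

Compare this with the bound of Dasaratha and He (2026) on the complete Gaussian network. A window of everyone's beliefs, of any fixed length, yields at most four signals per period. A long window of one's own signals and beliefs yields nearly $n$.

### 3.3 Gaussian Signals & Log-Linear Updates

Now let there be two equally likely states. Let the signals be Gaussian with state-dependent means, so that $\lambda_{j,t}$ has variance $\sigma_j^2=2D_j$ and mean $\pm\sigma_j^2/2$. Put $\sigma^2=2D$. Assume minimal recall, exact reports, and a fixed, known, strongly connected network of diameter $\Delta$.

Equip the linear combinations of the $\lambda_{j,\tau}$, $\tau\le t$, with the covariance inner product. Such a combination $X$ has mean $\pm\langle X,\Lambda_t\rangle/2$ in the two states. Suppose an agent observes a subspace, and let $\phi$ be the orthogonal projection of $\Lambda_t$ onto it. Under $\check{\mathbb P}$, the residual $\Lambda_t-\phi$ is independent of the subspace and has mean $-\|\Lambda_t-\phi\|^2/2$. The conditional expectation of $e^{\Lambda_t}$, which is her likelihood ratio, is therefore $e^\phi$. By induction on $t$,
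$$\phi_{i,t}=\lambda_{i,t}+\beta_{i,t}S_{i,t-1}+\sum_{j\in\mathcal N(i)}\omega_{ij,t}\,\phi_{j,t-1}\tag{16}$$
with deterministic coefficients. They are computed recursively from the Gram matrix of the $2n$ variables $S_{j,t-1},\phi_{j,t-1}$. In the parametrization of Rahimian and Jadbabaie (2015a), the agent's own prior is proportional to $\pi_{i,t-1}^{\beta_{i,t}}$, and the prior she attributes to neighbor $j$ is proportional to $\mu_{j,t-1}^{1-\omega_{ij,t}}$.

A least-squares argument, close to that of Kearns et al. (2025), now gives explicit constants. Put $r_a=\|\phi_a\|^2=2\mathbb E\phi_a$. Across a present link, $\|\phi_c-\phi_a\|^2=r_c-r_a$. Hence $\underline r_t=\min_ir_{i,t}$ is nondecreasing. We claim that
$$r_{i,t}\ge\sigma^2\big(t-\Delta-\Delta\sqrt{nt}\big).\tag{17}$$

This is trivial for $t\le\Delta$. It follows by induction if $r_{i,t}>\underline r_{t-\Delta}+\Delta\sigma^2$. Otherwise, for each $j$ take a shortest present chain from a node $(j,\tau_j)$ to $(i,t)$. It has at most $\Delta$ links, and the squared increments along it sum to at most $\Delta\sigma^2$. So $\|\phi_{i,t}-\phi_{j,\tau_j}\|\le\Delta\sigma$. Agent $j$ observes $S_{j,\tau_j}$, so $\langle\phi_{j,\tau_j},S_{j,t}\rangle=\tau_j\sigma_j^2$. Therefore
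$$r_{i,t}=\sum_j\langle\phi_{i,t},S_{j,t}\rangle\ge(t-\Delta)\sigma^2-\Delta\sigma\sqrt t\sum_j\sigma_j,$$
and $\sum_j\sigma_j\le\sigma\sqrt n$ proves (17).

To see that the square root is needed, take two agents with $\sigma_1=\sigma_2=1$, each hearing only the other. By symmetry they have the same loss $R_t=2t-r_{i,t}\in[0,t]$. Since $\langle\phi_{2,t},S_{2,t}\rangle=t$, we have
$$\langle\phi_{2,t},S_{1,t}\rangle=t-R_t,\qquad\langle\Lambda_t-\phi_{2,t},S_{1,t}\rangle=R_t .$$
The part of $S_{1,t}$ orthogonal to $\phi_{2,t}$ has squared norm $q_t=t-(t-R_t)^2/(2t-R_t)\ge t/2$. Projecting onto the observations of agent 1 at time $t+1$ gives
$$R_{t+1}=R_t+1-R_t^2/q_t,\qquad R_1=1 .$$
By (17), $R_t\le5\sqrt t$, so $R$ never falls by more than 49 in one step. Whenever $R_t\le\sqrt t/2$, it rises by at least $1/2$. Induction gives $R_t\ge\sqrt t/2-50$. We have proved the following.

**Theorem 3.** *Take two equally likely states, Gaussian signals, minimal recall, exact reports, and a fixed, known, strongly connected network of diameter $\Delta$. Then the Bayesian update is the log-linear rule (16). Each agent's belief at time $t$ is distributed as that of a central observer with at least $t-\Delta(1+\sqrt{nt})$ periods of data, fractional periods being allowed. On the two-agent circle with $\sigma_1=\sigma_2=1$,*
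$$tD-\mathbb E\phi_{i,t}\ge\sqrt t/4-25,$$
*so the order $\sqrt t$ in Theorem 1 cannot be improved.*

**Error Probabilities.** In the setting of Theorem 3, the probability of guessing the state wrongly also has the centralized exponent. Under the wider hypotheses of Theorem 1 this stronger property can fail.

Take two equally likely states and three agents with minimal recall on the complete network. Their signals are $\pm1$ and are correct with probability $p=1-q>1/2$, where $pq<1/64$. For $t\ge1$, let $K_t$ be the event that two of the three signal sequences agree up to time $t$ and the third is their negative. It has probability $3(pq)^t$ in either state.

Set $b=\log(2p/q)$. On $K_t$, let the time-$t$ log-odds be reported as $0$. Elsewhere let them be reported exactly, except that $0$ is reported as $b$. On $K_{t-1}\supseteq K_t$, summing over the three possible patterns gives
$$\phi_{i,t}=\lambda_{i,t}+\log\frac{2e^{S_{i,t-1}}+1}{e^{S_{i,t-1}}+2}\in[-b,b].$$
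Also $|\phi_{i,1}|\le b$, so (M) holds. Each agent errs with probability at least $3(pq)^{t-1}/(1+e^b)$. The central observer errs with probability at most $(2\sqrt{pq})^{3t}$, which is exponentially smaller. We leave open whether the error exponent is always centralized when reports are exact.

**Concluding Remarks.** Under (S) and (C), the centralized rate of learning requires neither a record of past exchanges nor knowledge of the realized network. It suffices that each agent remember what her own evidence says and report what she believes. These results concern information, not computation. The agents use a common model and the date, and outside the Gaussian case we give no efficient way to evaluate their posteriors. Our bound on the constant $C$ in Theorem 1 is a tower of exponentials whose height grows with $d$, whereas the Gaussian lag is polynomial in the size of the network. Whether a polynomial lag holds for general signals is a second open question.
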